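\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ub}{\overline{u}}
\newcommand{\ueq}{u_{\mathrm{eq}}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\hw}{\widehat{w}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{abstract}
Tabuada and Fraile~\cite{TF19b} control an unknown feedback linearizable system by estimating its drift and control gain as if they were constants, inverting the estimated model, and applying a stabilizing linear gain $K$. This note asks for which $K$ their scheme works on every plant when the observer gain is fixed in advance. We consider square plants with known relative degrees and no zero dynamics, compact sets of initial conditions, inputs clipped at a high enough level, and sufficiently fast noise-free sampling. A positive realness condition on $K$ then gives convergence for every observer gain, with no knowledge of the invertible control gain, not even its sign.

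We prove two converses, for invertible initial estimates of the control gain. With one input, the condition is necessary for the quadratic cost of every plant to stay bounded as the sampling time vanishes. In dimension two it says that the damping ratio is at least $1/2$, and below this value some linear plant diverges. With any number of inputs, the limiting cost has a bound independent of the plant exactly when $K$ is a damping feedback for a strict quadratic Lyapunov function of the nominal linear loop. We also treat small measurement noise, and show that both main theorems of~\cite{TF19b} need further hypotheses.

Background can be found in~\cite{FJ13,TF19a,FMT20}. The proofs rest on an energy balance in which the plant does not appear. They draw on the use of positive realness by Parks~\cite{Par66} and on Kalman's study of inverse optimality~\cite{Kal64}.
\end{abstract}

\title[Linear gains in data-driven control]{A note on which linear gains work in\\ data-driven control of\\ feedback linearizable systems}
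\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Notation}
Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $X^\top$ for the transpose, $X^*$ for the conjugate transpose, $\langle X,Y\rangle=\tr X^\top Y$, and $\Vert X\Vert_R^2=\langle X,RX\rangle$. The relations $\succ$ and $\succeq$ compare symmetric or Hermitian matrices. The increment of a sequence is $\Delta a_k=a_{k+1}-a_k$.

The letter $c$ stands for a positive constant that may change from line to line, and $O(a)$ for a quantity of norm at most $ca$. Constants may depend on the plant, on the fixed data of the controller, and on the compact sets under discussion. They never depend on time, on the trajectory, or on the numbers $T$, $\ub$, and $\overline d$ introduced next.

\section{Models}
We study square systems that are globally feedback linearizable through their outputs $h_1,\dots,h_m$. The relative degrees $n_1,\dots,n_m\ge1$ are known. Let $n=\sum_i n_i$, and let $z\in\R^n$ collect the derivatives $h_i^{(j)}$, $0\le j<n_i$. In these coordinates:
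\begin{equation}
\label{Plant}
\dot z=Az+B(\alpha(z)+\beta(z)u),\qquad y=h+d,
\end{equation}
where $(A,B)$ consists of $m$ chains of integrators and the noise satisfies $\Vert d(t)\Vert\le\overline d$. Thus $(A,B)$ is controllable, $A$ is nilpotent, $B^\top A=0$, and $B^\top B=I$.

A \emph{plant} is any pair of smooth maps $\alpha:\R^n\to\R^m$, $\beta:\R^n\to\R^{m\times m}$ with $\beta(z)$ invertible for all $z$. The controller knows nothing else about them. In particular, it does not know the equilibrium input $\ueq=-\beta(0)^{-1}\alpha(0)$. The setting of~\cite{TF19b} is $m=1$ and $\beta>0$.

The input takes a constant value $u_k$ on $[kT,(k+1)T[$, with $\Vert u_k\Vert\le\ub$. We set:
$$z_k=z(kT),\qquad w_k=\alpha(z_k)+\beta(z_k)u_k,\qquad s_k=\Vert(z_k,u_k-\ueq)\Vert.$$
The two small parameters of the analysis are:
$$\nu=\frac1{\ub}+T\ub^2,\qquad \delta=\overline d\,T^{-\max_i n_i}.$$
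For example, the choice $\ub=T^{-1/3}$ gives $\nu=2T^{1/3}$ and leaves only the sampling time to be tuned. If $\nu\le1$, then $\ub\ge1$ and $T\le T\ub\le T\ub^2\le\nu$.

\section{Approximate models}
Since $\ub$ will be large, we need to know how the discretization error depends on it.

\begin{proposition}
\label{Prop:Model}
Fix a plant and $D>0$. If $\ub\ge1$, $T\ub$ is small enough, and $\Vert z_k\Vert\le D$, then the solution exists on $[kT,(k+1)T]$ and satisfies $\Vert z(t)\Vert\le D+1$ there. Moreover, on this interval:
\begin{gather*}
z(t)=z_k+O(Ts_k),\qquad B^\top\dot z(t)=w_k+O(T\ub s_k),\\
\Delta z_k=T(Az_k+Bw_k)+O(T^2\ub s_k).
\end{gather*}
\end{proposition}

\begin{proof}
On the ball of radius $D+1$, the vector field in~\eqref{Plant} with $u=u_k$ has norm and Lipschitz constant $O(\ub)$. For small $T\ub$ the solution therefore stays in this ball. As $\alpha+\beta\ueq$ vanishes at the origin:
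\begin{equation}
\label{wExpansion}
w_k=\beta(z_k)(u_k-\ueq)+O(\Vert z_k\Vert).
\end{equation}
So the vector field is $O(s_k)$ at $z_k$, and Gronwall's inequality gives the first estimate. The Lipschitz bound gives the other two.
\end{proof}

\section{State estimation}
We keep the least-squares estimator of~\cite{TF19b}. Fix an integer $\rho>\max_i n_i$. For $k\ge1$ and each $i$, fit a polynomial of degree at most $n_i$ to the samples $y_i(kT-jT/\rho)$, $0\le j<\rho$. The derivatives of order less than $n_i$ of these polynomials, evaluated at $kT$, form $\hz_k$.

\begin{proposition}
\label{Prop:State}
Let $T\le1$. If $\Vert B^\top\dot z(t)-w\Vert\le r$ on $](k-1)T,kT[$ for some constant vector $w$, then $\hz_k=z_k+O(T(r+\delta))$. The constant depends only on $\rho$ and on the relative degrees.
\end{proposition}

\begin{proof}
Let $q$ be the polynomial whose $n_i$th derivative is the $i$th entry of $w$ and whose lower derivatives agree with those of $h_i$ at $kT$. By Taylor's formula, $y_i-q=O(T^{n_i}(r+\delta))$ at the samples. The fit is linear in the data and reproduces $q$. Rescaling time by $T$ shows that the $j$th derivative of the fit to $y_i-q$ is $O(T^{n_i-j}(r+\delta))$. Only $j<n_i$ is used.
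\end{proof}

Define $\hw_k=B^\top\Delta\hz_k/T$. When Proposition~\ref{Prop:Model} applies at steps $k-1$ and $k$, we obtain:
\begin{equation}
\label{Errors}
\hz_k=z_k+O(T^2\ub s_{k-1}+T\delta),\qquad
\hw_k=w_k+O\big(T\ub(s_k+s_{k-1})+\delta\big).
\end{equation}
The first estimate uses only step $k-1$.

\section{Parameter estimation}
Let $\hp=[\,\ha\ \ \hb\,]\in\R^{m\times(1+m)}$, and let $\Phi_k\in\R^{1+m}$ be the column vector $(1,u_k)$. For a constant gain $\gamma>0$ and an initial estimate $\hp_1$, the observer of~\cite{TF19b}, written for $m$ inputs, is:
\begin{equation}
\label{Observer}
\hp_{k+1}=\hp_k+\gamma T\varepsilon_k\Phi_k^\top,\qquad \varepsilon_k=\hw_k-\hp_k\Phi_k,\qquad k\ge1.
\end{equation}
The analysis in~\cite{TF19b} treats $[\,\alpha(z_k)\ \ \beta(z_k)\,]$ as constant. However, this matrix moves by an amount of order $T$ in one step, and so does $\hp_k$. With $\gamma$ fixed, faster sampling does not make the first motion negligible relative to the second. We will therefore not compare $\hp$ with the true parameters. We use instead the following consequence of~\eqref{Observer}:
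\begin{equation}
\label{Gram}
\Delta(\hp_k\hp_k^\top)=\gamma T\left(\varepsilon_k(\hp_k\Phi_k)^\top+(\hp_k\Phi_k)\varepsilon_k^\top\right)+\gamma^2T^2\Vert\Phi_k\Vert^2\varepsilon_k\varepsilon_k^\top.
\end{equation}

\section{Controller design}
\label{Sec:Controller}
Throughout, $K$ is a matrix for which $A_K=A+BK$ is Hurwitz. The control law of~\cite{TF19b} is $u_k=\hb_k^{-1}\sigma_k$, where $\sigma_k=K\hz_k-\ha_k$. It is undefined when $\hb_k$ is singular, so we clip it. We set $u_0=0$ and, for $k\ge1$, take any $u_k$ such that, for some $\theta_k\in[0,1]$:
\begin{equation}
\label{Controller}
\hb_ku_k=\theta_k\sigma_k,\qquad \Vert u_k\Vert\le\ub,\qquad \Vert u_k\Vert=\ub\ \text{ if }\ \theta_k<1.
\end{equation}
For invertible $\hb_k$, this is $\hb_k^{-1}\sigma_k$, scaled down to norm $\ub$ if it is longer. For singular $\hb_k$, any vector of norm $\ub$ in $\ker\hb_k$ will do. Step $k$ is \emph{clipped} if $\theta_k<1$.

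To describe the relevant classes of gains, let:
$$Z(\lambda)=(\lambda I-A_K)^{-1}B,\qquad H(\lambda)=-KZ(\lambda).$$
Since $B^\top A_K=K$, we have $H(0)=I$. We call $K$ a \emph{positive real gain} if there is a real matrix $R\succ0$ such that:
\begin{equation}
\label{PR}
RH(\ii\omega)+H(\ii\omega)^*R\succ0\qquad\text{for all }\omega\in\R.
\end{equation}
A \emph{certificate} for $K$ is a triple of real matrices $P\succ0$, $Q\succeq0$, $R\succ0$ such that $Z(\ii\omega)^*QZ(\ii\omega)\succ0$ for all $\omega\in\R$ and:
\begin{equation}
\label{Certificate}
K=-R^{-1}B^\top P,\qquad A_K^\top P+PA_K=-Q.
\end{equation}
We call $K$ a \emph{damping gain} if~\eqref{Certificate} holds with $P,Q,R\succ0$. Such a triple is a certificate, because $Z(\ii\omega)$ is injective. Every LQR gain with weights $Q_0\succ0$ and $R\succ0$ is a damping gain, with $Q=Q_0+K^\top RK$.

The next statement is derived in the Appendix from the Kalman--Yakubovich--Popov (KYP) lemma.

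\begin{proposition}
\label{Prop:KYP}
A gain is positive real if and only if it has a certificate. For any certificate and any $\eta>0$ there are a symmetric matrix $X$ and $N_0>0$ such that:
\begin{equation}
\label{Interpolation}
2z^\top X(A_Kz+B\xi)\le-\Vert z\Vert^2+\eta\Vert\xi\Vert^2+N_0z^\top Qz\qquad\text{for all }z,\xi.
\end{equation}
\end{proposition}

For $m=1$, let $p$ be the characteristic polynomial of $A_K$. Then:
$$Z(\lambda)=\frac{(1,\lambda,\dots,\lambda^{n-1})^\top}{p(\lambda)},\qquad H(\lambda)=1-\frac{\lambda^n}{p(\lambda)},$$
and~\eqref{PR} reads $\re H(\ii\omega)>0$. This holds whenever $p$ has only real roots, and hence always when $n=1$. For $p(\lambda)=\lambda^2+p_1\lambda+p_0$ we have:
$$\vert p(\ii\omega)\vert^2\re H(\ii\omega)=p_0^2+(p_1^2-p_0)\omega^2.$$
In this case $K$ is positive real exactly when the damping ratio $p_1/(2\sqrt{p_0})$ is at least $1/2$. For smaller ratios, $\re H(\ii\omega)$ takes negative values.

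\section{Main results}

\subsection{The noise-free scenario}
Given a certificate, define:
$$W(z,\hp)=z^\top Pz+\gamma^{-1}\Vert\hp\Vert_R^2.$$
This function measures the estimate itself, so it contains no information about the plant.

\begin{theorem}
\label{Thm:Main}
Let $K$ be a positive real gain with certificate $(P,Q,R)$, let $\gamma>0$ and $\hp_1$ be arbitrary, and let $\overline d=0$. For every plant and every compact set $\mathcal S\subset\R^n$ there are $\nu_0,b>0$ with the following property. If $\nu\le\nu_0$, every trajectory of~\eqref{Plant},~\eqref{Observer},~\eqref{Controller} with $z(0)\in\mathcal S$ exists for all time, and:
\begin{enumerate}
\item $z(t)\to0$, $u(t)\to\ueq$, and $\hp_k$ converges;
\item $\int_0^\infty\Vert(z,u-\ueq)\Vert^2dt\le b$;
\item for all $k\ge1$ and $t\in[kT,(k+1)T]$:
\begin{equation}
\label{Balance}
\left\vert W(z(t),\hp_k)+\int_0^tz^\top Qz\,d\tau-W(z(0),\hp_1)\right\vert\le b\nu.
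\end{equation}
\end{enumerate}
\end{theorem}

With $\hp_1=0$, the balance~\eqref{Balance} gives $\int_0^\infty z^\top Qz\,dt\le z(0)^\top Pz(0)+b\nu$. Up to $b\nu$, this integral is no larger than under exact feedback linearization of a known plant. By (2), at most $4b/(T\ub^2)$ steps are clipped once $\ub\ge2\Vert\ueq\Vert$.

The closest earlier result is that of Fraile, Marchi, and Tabuada~\cite{FMT20}, who replace~\eqref{Observer} with an integrator. They need the sign of $\beta$ and an integrator gain that is small relative to $1/\beta$; for several inputs they need a matrix gain matched to $\beta$. Funnel control~\cite{BIR21}, barrier integral control~\cite{Ver24}, and the Nussbaum design of~\cite{ZHS22} give global tracking results, which we do not. However, they use continuously measured derivatives and impose conditions of definiteness type on $\beta$. Dither copes with unknown control directions but yields practical convergence~\cite{SK13,WTP26}. Unmixing sets~\cite{Mar91} handle an arbitrary constant invertible gain in linear systems. Theorem~\ref{Thm:Main} gives exact regulation from output samples for any invertible $\beta(z)$.

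The idea of the proof can be seen by formally setting $T=0$ and $\ub=\infty$. Then $\hp\Phi=Kz$, $\dot z=A_Kz+B\varepsilon$, and $\dot{\hp}=\gamma\varepsilon\Phi^\top$, so that $\dot W=-z^\top Qz$ whatever the plant. The cross terms cancel by positive realness, as in~\cite{Par66}, although there the Lyapunov function measures the parameter error. This identity says nothing about the input, which must be controlled before the discretization errors can be summed. For that purpose we pair $\hp$ with an artificial parameter. A related device, with a constant artificial parameter, is the congelation of variables of Chen and Astolfi~\cite{CA21}.

We first prove the two estimates for a single step. Noise is included for later use. We write $W_k=W(z_k,\hp_k)$, and likewise for other functions of $(z,\hp)$.

\begin{proposition}
\label{Prop:Step}
Fix a certificate, $\gamma>0$, a plant, and $D>0$. There are constants $M,N\ge1$ and a continuous function $J(z,\hp)$, affine in $\hp$, with the following property. If $\nu$ is small enough, $\delta\le1$, $k\ge1$, and $\Vert z_{k-1}\Vert,\Vert z_k\Vert,\Vert\hp_k\Vert\le D$, then $\vert J_k\vert,\vert J_{k+1}\vert\le M$ and:
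\begin{align}
\label{StepW}
\vert\Delta W_k+Tz_k^\top Qz_k\vert&\le MT\psi_k,\\
\label{StepJ}
\Delta J_k&\le T\left(-s_k^2+Nz_k^\top Qz_k+M\psi_k\right),
\end{align}
where $\psi_k=\nu(s_k^2+s_{k-1}^2)+\delta s_k+\delta^2$.
\end{proposition}

\begin{proof}
We omit the index $k$ where possible and put:
$$\xi=w-Kz,\qquad \widetilde u=u-\ueq,\qquad E=\nu(s_k+s_{k-1})+\delta.$$
Then $\xi=O(s)$ by~\eqref{wExpansion}. Also $Ts\le\nu s\le E$ and $(s+E)E=O(\psi)$, while $s_k$, $s_{k-1}$, and $E$ are $O(\ub)$.

\textbf{The effect of clipping:} by~\eqref{Errors}, $\hz=O(1)$, and so $\sigma=O(1)$. For small $\nu$ we have $\ub\ge2\Vert\ueq\Vert$. At a clipped step this gives $s\ge\ub/2$, hence $1\le2\nu s\le2E$. Therefore $(1-\theta)\sigma=O(E)$, whether or not the step is clipped. Since $\hp\Phi=K\hz-(1-\theta)\sigma$, it follows from~\eqref{Errors} that:
\begin{equation}
\label{Prediction}
\hp\Phi=Kz+O(E),\qquad \varepsilon=\xi+O(E).
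\end{equation}
In particular $\Delta\hp=O(T\ub^2)$, so $\hp_{k+1}=O(1)$. As $\Vert z_{k+1}\Vert\le D+1$, the bounds on $J_k$ and $J_{k+1}$ will follow from continuity of $J$.

\textbf{The increment of $W$:} for a fixed symmetric matrix $X$, Proposition~\ref{Prop:Model} gives:
\begin{equation}
\label{Quadratic}
\Delta(z^\top Xz)=2Tz^\top X(A_Kz+B\xi)+O(T\psi).
\end{equation}
For $X=P$ the main term is $-Tz^\top Qz-2T\xi^\top RKz$, by~\eqref{Certificate}. Next take the inner product of~\eqref{Gram} with $R$. Using~\eqref{Prediction} and $T\Vert\Phi\Vert^2\le2\nu$, we get:
$$\gamma^{-1}\Delta\Vert\hp\Vert_R^2=2T\xi^\top RKz+O(T\psi).$$
Adding the two increments proves~\eqref{StepW}.

\textbf{The artificial parameter:} in this part $z$ and $z'$ range over the ball of radius $D+1$. Choose $\kappa>0$ with $\Vert\beta(z)x\Vert\ge2\sqrt\kappa\Vert x\Vert$ for all $x$. For $r>0$ define:
$$\chi(z)=\min\{1,\Vert z\Vert/r\},\qquad \widetilde\beta(z)=\beta(\chi(z)z).$$
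Because $\Vert\chi(z)z-z\Vert\le r$, we can fix $r$ so that $\Vert\widetilde\beta-\beta\Vert\le\sqrt\kappa$. Then:
\begin{equation}
\label{Tilde}
(\beta(z)x)^\top\widetilde\beta(z)x\ge2\kappa\Vert x\Vert^2,\qquad
\Vert\widetilde\beta(z)-\widetilde\beta(z')\Vert\le c(\Vert z\Vert+\Vert z'\Vert)\Vert z-z'\Vert.
\end{equation}
The second inequality comes from $\chi(z)z-\chi(z')z'=\chi(z)(z-z')+(\chi(z)-\chi(z'))z'$. Its factor $\Vert z\Vert+\Vert z'\Vert$ is the reason for replacing $\beta$ with $\widetilde\beta$. Set:
$$\Gamma(z)=\widetilde\beta(z)[\,-\ueq\ \ I\,],\qquad J^0(z,\hp)=-\gamma^{-1}\langle\hp,\Gamma(z)\rangle.$$

\textbf{The increment of $J$:} since $\Gamma(z)\Phi=\widetilde\beta(z)\widetilde u$, the observer equation gives:
$$\Delta J^0=-T\varepsilon^\top\widetilde\beta(z)\widetilde u-\gamma^{-1}\langle\hp_{k+1},\Gamma(z_{k+1})-\Gamma(z_k)\rangle.$$
In the first term, $\varepsilon=\beta(z)\widetilde u+O(\Vert z\Vert+E)$ by~\eqref{wExpansion} and~\eqref{Prediction}. The second term is $O(T\Vert z\Vert s+T^2s^2)$, by~\eqref{Tilde} and $\Delta z=O(Ts)$. Using $\Vert\widetilde u\Vert^2=s^2-\Vert z\Vert^2$ and Young's inequality, we find $c_1>0$ such that:
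$$\Delta J^0\le T\left(-2\kappa\Vert\widetilde u\Vert^2+c\Vert z\Vert s+c\psi\right)\le T\left(-\kappa s^2+c_1\Vert z\Vert^2+c\psi\right).$$
Let $c_2$ be a constant with $\Vert\xi\Vert^2\le c_2s^2$, and take $X$ from~\eqref{Interpolation} with $\eta=\kappa/(2c_1c_2)$. By~\eqref{Quadratic}, the function $J=(2/\kappa)(J^0+c_1z^\top Xz)$ satisfies~\eqref{StepJ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Let $\overline W=\max_{z\in\mathcal S}W(z,\hp_1)$. Choose $D$ so that $W(z,\hp)\le\overline W+1$ implies $\Vert z\Vert,\Vert\hp\Vert\le D$.

\textbf{The initial transient:} since $u_0=0$, we have $s_0=O(1)$. Proposition~\ref{Prop:Model} gives $W_1=W(z(0),\hp_1)+O(T)$, which is at most $\overline W+1$ for small $\nu$.

\textbf{Boundedness:} suppose that $W_j\le\overline W+1$ for $1\le j\le k$, and set:
$$\Sigma_k=T\sum_{j=1}^ks_j^2,\qquad \Lambda_k=T\sum_{j=1}^kz_j^\top Qz_j.$$
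Proposition~\ref{Prop:Step} applies at steps $1,\dots,k$. Summing~\eqref{StepW} and~\eqref{StepJ} yields:
$$\vert W_{k+1}+\Lambda_k-W_1\vert\le c\nu(1+\Sigma_k),\qquad \Sigma_k\le2M+N\Lambda_k+c\nu(1+\Sigma_k).$$
As $W_{k+1}\ge0$, the first inequality gives $\Lambda_k\le\overline W+1+c\nu(1+\Sigma_k)$. The second then gives $\Sigma_k\le c+c\nu\Sigma_k$. For $\nu$ below a threshold independent of $k$, we conclude that:
\begin{equation}
\label{Sums}
\Sigma_k\le c,\qquad \vert W_{k+1}+\Lambda_k-W(z(0),\hp_1)\vert\le c\nu.
\end{equation}
Thus $W_{k+1}\le\overline W+c\nu\le\overline W+1$. By induction, the trajectory exists for all time and~\eqref{Sums} holds for every $k$.

\textbf{Behavior between samples:} on $[kT,(k+1)T]$, Proposition~\ref{Prop:Model} gives:
$$\Vert(z,u-\ueq)\Vert=O(s_k),\quad z^\top Qz=z_k^\top Qz_k+O(Ts_k^2),\quad z^\top Pz=z_k^\top Pz_k+O(\nu).$$
The integral of $z^\top Qz$ over a single sampling interval is $O(T)$. Together with~\eqref{Sums}, these estimates prove (2) and (3).

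\textbf{Convergence:} by~\eqref{Sums}, $s_k$ is square summable, so $z(t)\to0$ and $u(t)\to\ueq$. By~\eqref{Prediction}, both $\varepsilon_k$ and $\hp_k\Phi_k$ are $O(s_k+s_{k-1})$. Since $\hp_k$ is bounded, $\ha_k+\hb_k\ueq\to0$. The matrix $Y_k=\hb_k-\ha_k\ueq^\top$ has summable increments $\gamma T\varepsilon_k(u_k-\ueq)^\top$, so it converges. The identity:
$$\ha_k+\hb_k\ueq=(1+\Vert\ueq\Vert^2)\ha_k+Y_k\ueq$$
now shows that $\ha_k$ converges, and hence so does $\hb_k$.
\end{proof}

\subsection{Necessity of the conditions on the gain}
In this subsection $\overline d=0$. We fix $\gamma>0$, an estimate $\hp_1$ with $\hb_1$ invertible, and a compact neighborhood $\mathcal S$ of the origin. The \emph{limiting cost} of a plant is:
$$\mathcal C=\limsup_{\nu\to0}\ \sup\int_0^\infty\Vert z(t)\Vert^2dt.$$
The supremum is over closed-loop trajectories starting in $\mathcal S$. A trajectory that escapes in finite time is given infinite cost.

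\begin{theorem}
\label{Thm:SISO}
Let $m=1$, $\overline d=0$, and $\hb_1\ne0$.
\begin{enumerate}
\item The limiting cost is finite for every plant if and only if $\re H(\ii\omega)>0$ for all $\omega\in\R$.
\item Suppose $\re H(\ii\omega)<0$ for some $\omega$. Then there are a linear plant, with $\beta$ of the same sign as $\hb_1$, and an initial state in $\mathcal S$ such that, for all small $\nu$, no step is clipped and $\Vert z(t)\Vert$ grows exponentially.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{Thm:MIMO}
Let $m$ be arbitrary, $\overline d=0$, and $\hb_1$ invertible. The supremum of $\mathcal C$ over all plants is finite if and only if $K$ is a damping gain.
\end{theorem}

Neither criterion involves $\gamma$. For $m=1$ and $n=2$, the case written out in~\cite{TF19b}, Theorems~\ref{Thm:Main} and~\ref{Thm:SISO} show that every plant is regulated from $\mathcal S$ for small $\nu$ if and only if the damping ratio is at least $1/2$. The divergent trajectory in Theorem~\ref{Thm:SISO} is never clipped, so it also obeys the original control law. Hence~\cite[Theorem~7.1]{TF19b} cannot hold for all stabilizing $K$ with an observer chosen independently of the plant.

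To prove these results we prescribe a curve, compute the response of the controller, and then choose a plant that produces the curve. Let $z^\circ$ be a smooth solution of $\dot z^\circ=A_Kz^\circ+B\xi^\circ$ for some function $\xi^\circ$. Define $v^\circ=Kz^\circ$ and:
\begin{align*}
\alpha^\circ(t)&=\ha_1+\gamma\int_0^t\xi^\circ d\tau,\\
G(t)&=\hp_1\hp_1^\top-\alpha^\circ(t)\alpha^\circ(t)^\top+\gamma\int_0^t\left(\xi^\circ v^{\circ\top}+v^\circ\xi^{\circ\top}\right)d\tau.
\end{align*}

\begin{proposition}
\label{Prop:Curve}
Suppose $G\succ0$ on $[0,t_1]$. Then the problem:
$$\dot\beta^\circ=\gamma\xi^\circ u^{\circ\top},\qquad u^\circ=(\beta^\circ)^{-1}(v^\circ-\alpha^\circ),\qquad \beta^\circ(0)=\hb_1,$$
has a solution on $[0,t_1]$, and $\beta^\circ\beta^{\circ\top}=G$. If a plant satisfies:
\begin{equation}
\label{Realize}
\alpha(z^\circ)+\beta(z^\circ)u^\circ=v^\circ+\xi^\circ\qquad\text{on }[0,t_1],
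\end{equation}
then its noise-free closed-loop trajectory from $z^\circ(0)$ tends to $z^\circ$ uniformly on $[0,t_1]$ as $\nu\to0$.
\end{proposition}

\begin{proof}
While $\beta^\circ$ exists, $\beta^\circ\beta^{\circ\top}$ and $G$ have the same derivative and the same initial value. Hence $\beta^\circ$ and its inverse remain bounded, and the solution extends to $[0,t_1]$. By~\eqref{Realize}, the curve $(z^\circ,[\,\alpha^\circ\ \ \beta^\circ\,])$ solves:
$$\dot z=A_Kz+B\xi,\qquad \dot{\hp}=\gamma\xi\Phi^\top,$$
where $u=\hb^{-1}(Kz-\ha)$, $\Phi=(1,u)$, and $\xi=\alpha(z)+\beta(z)u-Kz$. Take a compact neighborhood of this curve on which $\hb$ is invertible, and let $\ub_1-1$ bound $\Vert u\Vert$ there. For small $\nu$ we have $\ub>\ub_1$.

Apply Proposition~\ref{Prop:Model} and~\eqref{Errors} with $\ub_1$ in place of $\ub$. By induction, while $(z_k,\hp_k)$ stays in the neighborhood we have $\hz_k=z_k+O(T^2)$ and $\Vert u_k\Vert\le\ub_1$. So the step is not clipped, and it differs by $O(T^2)$ from an Euler step for the smooth equation above. The error at $k=1$ is $O(T)$. By the discrete Gronwall inequality it remains $O(T)$ up to time $t_1$, and in particular the neighborhood is not left.
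\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:SISO}]
Sufficiency in (1) follows from Theorem~\ref{Thm:Main}. Suppose now that $\re H(\ii\omega)\le0$. Then $n\ge2$, and we may take $\omega>0$. For $a>0$, $\mu\in[0,1]$, and $\lambda=\mu+\ii\omega$, set:
$$\xi^\circ=a\re e^{\lambda t},\qquad z^\circ=a\re\left(Z(\lambda)e^{\lambda t}\right),\qquad g=-\re H(\lambda).$$
The real and imaginary parts of $Z(\lambda)$ are linearly independent. We have:
$$2\xi^\circ v^\circ=a^2ge^{2\mu t}-a^2\re\left(H(\lambda)e^{2\lambda t}\right),\qquad \alpha^\circ=\ha_1+O(ae^{\mu t}).$$
Since $\vert\lambda\vert\ge\omega$, the oscillating term has integral $O(a^2e^{2\mu t})$. Young's inequality then gives:
\begin{equation}
\label{LowerG}
G(t)\ge\tfrac12\hb_1^2+\gamma ga^2\int_0^te^{2\mu\tau}d\tau-c_1a^2e^{2\mu t},
\end{equation}
with $c_1$ independent of $a$ and $\mu$. Fix $a$ so that $(c_1+1)a^2\le\hb_1^2/2$ and $z^\circ(0)\in\mathcal S$ for all $\mu\in[0,1]$.

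\textbf{A periodic orbit:} since $H(0)=1$, we can choose $\omega$ with $\re H(\ii\omega)=0$. Take $\mu=0$. Then $g=0$ and $G\ge a^2$. The functions $\alpha^\circ$, $G$, $\beta^\circ=\pm\sqrt G$, and $u^\circ$ all have period $2\pi/\omega$. During one period $z^\circ$ runs once around an ellipse. With $\beta\equiv\hb_1$, equation~\eqref{Realize} thus defines a smooth function $\alpha$ on this ellipse, which we extend smoothly to $\R^n$. Proposition~\ref{Prop:Curve} applies to this plant for every $t_1$, so $\mathcal C=\infty$. This proves (1).

\textbf{A divergent linear plant:} now choose $\omega$ with $\re H(\ii\omega)<0$. Fix $\mu>0$ so small that $\gamma g\ge2\mu(c_1+1)$. By~\eqref{LowerG}, $G(t)\ge a^2e^{2\mu t}$ for all $t\ge0$. Choose $c_2$ with $\vert v^\circ-\alpha^\circ\vert\le c_2e^{\mu t}$, and put $\ub_1=4c_2/a$.

Let $\alpha$ be the linear function for which $\dot z=Az+B\alpha(z)$ has eigenvalues $\lambda,\overline\lambda,-1,\dots,-1$. Then $z^\circ$ solves this equation, whose fundamental matrix is $O(e^{\mu t})$. Let $\beta$ be a constant with the sign of $\hb_1$, and put $\kappa=\vert\beta\vert+T$. The constants below do not depend on $\beta$. Take $\kappa\le1$, $\ub>\ub_1$, and $z(0)=z^\circ(0)$.

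We show by induction that $\vert u_k\vert\le\ub_1$ for all $k$ when $\kappa$ is small. Suppose that this holds before step $k\ge1$, so that no earlier step is clipped. By variation of constants, $z-z^\circ$ and $\dot z-\dot z^\circ$ are $O(\kappa e^{\mu t})$ on $[0,kT]$. Proposition~\ref{Prop:State}, with $w=B^\top\dot z^\circ(jT)$, gives $\hz_j=z_j+O(T\kappa e^{\mu jT})$ for $1\le j\le k$. Consequently:
\begin{align*}
K\hz_j&=v^\circ(jT)+O(\kappa e^{\mu jT}),&&1\le j\le k,\\
\varepsilon_j=\hw_j-K\hz_j&=\xi^\circ(jT)+O(\kappa e^{\mu jT}),&&1\le j<k.
\end{align*}
Sum the first column of~\eqref{Observer}. Sum also~\eqref{Gram}, in which $\hp_j\Phi_j=K\hz_j$ and the last term is nonnegative. Comparing the sums with integrals, and using $T\sum_{j<k}e^{\mu jT}\le e^{\mu kT}/\mu$, we obtain:
$$\ha_k=\alpha^\circ(kT)+O(\kappa e^{\mu kT}),\qquad \hb_k^2\ge G(kT)-c\kappa e^{2\mu kT}.$$
For $\kappa$ below a threshold independent of $k$, this gives $\vert\sigma_k\vert\le2c_2e^{\mu kT}$ and $\vert\hb_k\vert\ge ae^{\mu kT}/2$. Hence $\vert u_k\vert\le\ub_1$, which completes the induction.

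We now have $z=z^\circ+O(\kappa e^{\mu t})$ for all $t$, while $e^{-\mu t}\Vert z^\circ(t)\Vert$ is bounded away from zero. Fixing a small $\vert\beta\vert$ proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:MIMO}]
For a damping gain,~\eqref{Balance} gives $\mathcal C\le\max_{z\in\mathcal S}W(z,\hp_1)/\lambda_{\min}(Q)$ for every plant. Suppose that $K$ is not a damping gain, and fix $\eta>0$. We construct a plant whose limiting cost is at least of order $1/\eta$.

\textbf{Choice of frequencies:} call $(\omega,\xi)\in\R\times\mathbb C^m$ a \emph{mode} if $\zeta=Z(\ii\omega)\xi$ has norm one. To each mode associate the real symmetric matrix:
$$S=-\re\left(\xi(K\zeta)^*+K\zeta\xi^*\right).$$
We claim that some convex combination of these matrices satisfies:
\begin{equation}
\label{Modes}
\sum_jb_j^2S_j\prec\eta I,\qquad \sum_jb_j^2=1.
\end{equation}
Otherwise their convex hull can be separated from the open convex set $\{Y:Y\prec\eta I\}$. This gives a nonzero $R\succeq0$ with $\langle R,S\rangle\ge\eta\tr R$ for all modes. Now $\langle R,S\rangle=\xi^*(RH+H^*R)\xi$. After scaling $R$ we therefore have $RH+H^*R\succeq Z^*Z$ on the imaginary axis. Setting $\omega=0$ shows that $R\succ0$. The KYP lemma, as stated in the Appendix and applied to the form $2\xi^\top RKz+\Vert z\Vert^2$, gives~\eqref{Certificate} with $Q\succeq I$. Then $P\succ0$, as $A_K$ is Hurwitz. So $K$ is a damping gain, a contradiction.

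Replacing $(\omega,\xi)$ with $(-\omega,\overline\xi)$ leaves $S$ unchanged, and~\eqref{Modes} is strict. We may thus assume that its frequencies are positive and distinct.

\textbf{A curve with large cost:} for $0<a\le1$ set:
$$z^\circ=a\sum_jb_j\re\left(\zeta_je^{\ii\omega_jt}\right),\qquad \xi^\circ=a\sum_jb_j\re\left(\xi_je^{\ii\omega_jt}\right).$$
All oscillating terms have bounded integrals. Hence, with $c$ independent of $a$:
$$G(t)\succeq\hb_1\hb_1^\top-\left(\tfrac12\gamma\eta a^2t+ca\right)I,\qquad \int_0^t\Vert z^\circ\Vert^2d\tau\ge\tfrac12a^2t-ca^2.$$
Let $g=\lambda_{\min}(\hb_1\hb_1^\top)$ and $t_1=g/(\gamma\eta a^2)$. Fix $a$ so small that:
\begin{equation}
\label{OpenConditions}
z^\circ(0)\in\operatorname{int}\mathcal S,\qquad G\succ0\text{ on }[0,t_1],\qquad \int_0^{t_1}\Vert z^\circ\Vert^2dt>\frac g{4\gamma\eta}.
\end{equation}
These conditions survive uniformly small changes of $(z^\circ,\xi^\circ)$ on $[0,t_1]$. We show below that such a change makes $z^\circ$ an embedding. With $\beta\equiv I$, equation~\eqref{Realize} then defines $\alpha$ on an embedded compact arc, and we extend it smoothly to $\R^n$. By Proposition~\ref{Prop:Curve}, this plant has $\mathcal C\ge g/(4\gamma\eta)$. Since $\eta$ is arbitrary, the theorem follows.

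\textbf{Embedding when $n\ge3$:} add to the $i$th output of $z^\circ$ a polynomial of degree less than $2n_i$, and recompute $z^\circ$ and $\xi^\circ$ from the outputs. By Hermite interpolation, the vectors $\dot z^\circ(t)$ and $z^\circ(t)-z^\circ(t')$, $t\ne t'$, are surjective affine functions of the added coefficients. By the parametric transversality theorem~\cite[Chapter~2]{GP74}, for almost all coefficients zero is a regular value of these two maps, viewed as functions of $t$ and of $(t,t')$. Their domains have dimension less than $n$, so they never vanish. Thus $z^\circ$ is an embedding on $[0,t_1]$.

\textbf{Embedding when $n\le2$:} for $n=1$ every stabilizing gain is a damping gain, so let $n=2$. It is enough to satisfy~\eqref{Modes} with a single mode for which $\omega\ne0$ and $\re\zeta$, $\im\zeta$ are independent. Indeed, we can then replace $z^\circ$ with the embedded spiral $a\re(Z(\lambda)\xi e^{\lambda t})$, where $\lambda=\mu+\ii\omega$ and $\mu>0$ is small.

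If $m=1$, the $S_j$ are scalars, so one of them is less than $\eta$. Its $\zeta$ is a multiple of $(1,\ii\omega)$, as required.

If $m=2$, then $A=0$, $B=I$, and $\xi=(\ii\omega I-K)\zeta$. The matrix $K$ has no real diagonalization $K=V\Lambda V^{-1}$, since $R=(VV^\top)^{-1}$ and $P=-RK$ would make it a damping gain. If $K\zeta=\kappa\zeta$ with $\kappa\notin\R$, then:
$$S=2\left(\vert\kappa\vert^2-\omega\im\kappa\right)\re(\zeta\zeta^*),$$
which vanishes for a suitable $\omega\ne0$. Otherwise there are a real basis $x_1,x_2$ and $\kappa<0$ with $Kx_1=\kappa x_1$ and $Kx_2=\kappa x_2+x_1$. Take $\zeta=x_1+\ii rx_2$ and $\omega=\kappa^2/r$. Before normalizing $\zeta$, we find:
$$S=2\re\left(K\zeta(K\zeta)^*\right)-2\kappa^2x_1x_1^\top,$$
which tends to zero with $r$. In both cases $\re\zeta$ and $\im\zeta$ are independent.
\end{proof}

\subsection{The noisy scenario}
To cope with noise, Tabuada and Fraile project $\hb$ onto a positive interval that contains the true gain. For an observer gain fixed in advance this fails for every $K$, even without noise. So~\cite[Theorem~7.2]{TF19b} also needs a further hypothesis.

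\begin{proposition}
\label{Prop:Interval}
Let $m=1$ and $\overline d=0$. Fix $K$, $\gamma$, $\ha_1$, $q_0>0$, and constants $0<\underline\beta\le\beta\le\overline\beta$. Suppose that $\hb_k$ is kept in $[\underline\beta,\overline\beta]$ by projection. If $a$ is large enough and $T\le1/a$, the closed-loop trajectory of the plant $h^{(n)}=ah^{(n-1)}+\beta u$ from $z(0)=(0,\dots,0,q_0)$ diverges, with or without clipping.
\end{proposition}

\begin{proof}
Let $q=h^{(n-1)}$, $q_j=q(jT)$, and $a\ge\max\{2,4\gamma\}$. Constants in this proof do not depend on $a$ or on the number $L$ chosen below. Suppose that $\beta\vert u_j\vert\le aq_j/2$ for $0\le j<k$ and that $\vert\ha_j\vert\le Lq_j$ for $1\le j<k$.

On $[0,kT]$ we then have $aq/2\le\dot q\le3aq/2$. Integrating gives $\Vert z\Vert\le\sqrt n\,q$ and $T\sum_{j<k}q_j\le2q_k/a$. Proposition~\ref{Prop:State} with $w=0$ gives $\Vert\hz_j\Vert\le cq_j$ for $1\le j\le k$. By~\eqref{Observer}:
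$$\ha_k=\ha_1+\gamma B^\top(\hz_k-\hz_1)-\gamma T\sum_{j=1}^{k-1}\left(\theta_jK\hz_j+(1-\theta_j)\ha_j\right).$$
Hence $\vert\ha_k\vert\le(c_1+2\gamma L/a)q_k$ for a constant $c_1$. With $L=2c_1$ this is at most $Lq_k$. It follows that $\beta\vert u_k\vert\le\beta(c+L)q_k/\underline\beta$, which is at most $aq_k/2$ for large $a$. By induction, $q(t)\ge q_0e^{at/2}$ for all $t$.
\end{proof}

The balance~\eqref{Balance} suggests projecting onto a ball around zero instead. The ball need not contain the true parameters. Given $\varrho>0$, we follow each update~\eqref{Observer} by:
\begin{equation}
\label{Projection}
\hp_{k+1}\ \longleftarrow\ \frac{\varrho}{\max\{\varrho,\Vert\hp_{k+1}\Vert_R\}}\,\hp_{k+1}.
\end{equation}

\begin{theorem}
\label{Thm:Noise}
Let $K$ be a positive real gain with certificate $(P,Q,R)$, let $\gamma,\varrho>0$, and let $\Vert\hp_1\Vert_R\le\varrho$. For every plant and every compact set $\mathcal S$ there are $\nu_0,\delta_0,b>0$ with the following property. If $\nu\le\nu_0$ and $\delta\le\delta_0$, every trajectory of~\eqref{Plant},~\eqref{Observer},~\eqref{Controller},~\eqref{Projection} starting in $\mathcal S$ satisfies, for all $t\ge0$:
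$$\Vert z(t)\Vert\le b,\qquad \int_0^t\Vert(z,u-\ueq)\Vert^2d\tau\le b(1+\delta^2t).$$
Moreover $\limsup_{t\to\infty}z^\top Pz\le2\varrho^2/\gamma$, and $z(t)\to0$ if $\overline d=0$.
\end{theorem}

\begin{proof}
Put $\ell=\varrho^2/\gamma$ and $\overline W=\max_{z\in\mathcal S}W(z,\hp_1)$. Choose $D$ so that $W\le\overline W+2\ell$ implies $\Vert z\Vert,\Vert\hp\Vert\le D$, and take $J$, $M$, $N$ from Proposition~\ref{Prop:Step}. Fix $\kappa\in\,]0,1/N]$ so small that two properties hold whenever $\Vert z\Vert\le D+1$. First, $\kappa\vert J\vert\le\ell/8$ on the ball $\Vert\hp\Vert_R\le\varrho$. Second, outside this ball $W+\kappa J$ increases along rays in $\hp$. This is possible because $J$ is affine in $\hp$. By the second property,~\eqref{Projection} does not increase $W+\kappa J$.

Let $U_k=W_k+\kappa J_k+\kappa Ts_{k-1}^2/4$, and suppose that $W_j\le\overline W+2\ell$ for $1\le j\le k$. By~\eqref{StepW} and~\eqref{StepJ}, the increment of $W+\kappa J$ at step $k$ is at most $T(-\kappa s_k^2+2M\psi_k)$. For small $\nu$, Young's inequality gives a constant $c_1>0$ such that:
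\begin{equation}
\label{NoiseStep}
\Delta U_k\le T\left(-\tfrac12\kappa s_k^2+c_1\delta^2\right).
\end{equation}
Since $Ts_j^2=O(\nu)$ for $j\le k$, we also have $\vert U_j-W_j\vert\le\ell/4$ for $1\le j\le k+1$.

There are two cases. If $\kappa s_k^2\ge4c_1\delta^2$, then $\Delta U_k\le-c_1T\delta^2$. Otherwise $z_{k+1}=O(\delta)$, so for small $\delta$ we have $W_{k+1}\le5\ell/4$ and $U_{k+1}\le3\ell/2$. In both cases $U_{k+1}\le\max\{U_k,3\ell/2\}$, and the same holds at all earlier steps. As $U_1\le\overline W+\ell/2$ for small $\nu$, we get $W_{k+1}\le\overline W+2\ell$. By induction this bound and~\eqref{NoiseStep} hold for all $k$.

Summing~\eqref{NoiseStep} and using Proposition~\ref{Prop:Model} gives the integral bound. When $\delta=0$ it also gives $s_k\to0$, and so $z(t)\to0$. When $\delta>0$, the second case must occur at some step, because $U_k\ge-\ell/4$. From then on $U_k\le3\ell/2$ and $z_k^\top Pz_k\le7\ell/4$. Between samples $z^\top Pz$ changes by $O(\nu)$, which completes the proof.
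\end{proof}

The bound that is proportional to the noise level holds in mean square. We do not prove a pointwise bound proportional to the noise, such as the one stated in~\cite[Theorem~8.3]{FMT20} for a different controller with known control direction. Our pointwise bound is set by the design parameter $\varrho$.

\section*{Appendix}
We use the following form of the KYP lemma~\cite[Theorem~1]{Ran96}, which applies because $A_K$ is Hurwitz and $(A_K,B)$ is controllable. Let $F(z,\xi)$ be a real quadratic form, extended to complex vectors as a Hermitian form. If $F(Z(\ii\omega)\xi,\xi)\le0$ for all $\omega\in\R$ and $\xi\in\mathbb C^m$, then there is a real symmetric matrix $X$ such that:
$$2z^\top X(A_Kz+B\xi)+F(z,\xi)\le0\qquad\text{for all real }z,\xi.$$

\begin{proof}[Proof of Proposition~\ref{Prop:KYP}]
Suppose that symmetric matrices $P,Q,R$ satisfy~\eqref{Certificate}. Multiply $A_KZ+B=\ii\omega Z$ on the left by $Z^*P$ and add the conjugate transpose. This gives:
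\begin{equation}
\label{Spectral}
Z(\ii\omega)^*QZ(\ii\omega)=RH(\ii\omega)+H(\ii\omega)^*R.
\end{equation}
So a gain with a certificate is positive real.

Conversely, assume~\eqref{PR}. Apply the lemma to $F=2\xi^\top RKz$ and call the resulting matrix $P$. The inequality obtained is affine in $\xi$, which forces $PB=-K^\top R$. Hence~\eqref{Certificate} holds with $Q\succeq0$, and $P\succeq0$ because $A_K$ is Hurwitz. If $Pz=0$, then $z^\top Qz=0$, so $Qz=0$ and $PA_Kz=0$. Also $Kz=0$. Thus $\ker P$ is an invariant subspace on which the Hurwitz matrix $A_K$ agrees with the nilpotent matrix $A$. It must be trivial, and so $P\succ0$. By~\eqref{Spectral}, $(P,Q,R)$ is a certificate.

For~\eqref{Interpolation}, take $F=\Vert z\Vert^2-\eta\Vert\xi\Vert^2-N_0z^\top Qz$. Since $Z(\ii\omega)\to0$ as $\vert\omega\vert\to\infty$, the hypothesis of the lemma holds outside a compact interval of frequencies, for every $N_0\ge0$. On that interval $Z^*QZ$ is uniformly positive definite, so the hypothesis holds there too once $N_0$ is large.
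\end{proof}

\end{document}
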